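\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\segbits}{\texttt{SegBiTS-d}}
\newcommand{\uneq}{\texttt{Uneq-SegBiTS-d}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\title{A Short Regret Analysis for Reinforcement Learning\\ with Binary Segment Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reinforcement learning (RL) with binary segment feedback, each trajectory is cut into pieces, and the agent receives one noisy bit about the reward of each piece. For linear rewards and known transitions, \citet{liu2026} proved a high-probability regret bound for the Thompson sampling algorithm \segbits{}, with a leading factor exponential in the segment length. We give a short proof of this theorem, with the algorithm and its parameters unchanged. The central step compares the sampled policy with its own average. This shows in two inequalities that the expected regret of an episode is at most twice the covariance between the played feature vector and the Gaussian perturbation, so no probability of optimism is needed. Every high-probability statement follows from Ville's inequality, the only result we import. The same lemmas also give their theorem for adaptively chosen segments.
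\end{abstract}

\section{Introduction}

Reinforcement learning (RL) usually relies on a numerical reward after every action. A person who supervises a robot or a vehicle can rarely supply one, but can readily approve or reject a short stretch of behavior. Binary segment feedback \citep{du2025} models this situation. An episode of length $H$ is split into $m$ segments, and each segment produces a Bernoulli outcome whose log-odds equal its total reward.

\citet{liu2026} brought this model to linear function approximation. Their first main result (their Theorem~1) bounds the regret of algorithm \segbits{} over $K$ episodes by $\exp(\frac{H\rmax}{2m})\sqrt K$ times polynomial and logarithmic factors, where $\rmax$ bounds the reward of one step. The algorithm is simple: it fits a logistic regression, adds Gaussian noise, and plans. Its analysis takes twelve lemmas and several imported inequalities. We therefore ask: \emph{how much of this machinery does the theorem need?}

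Any proof has to deal with three difficulties. (i) The logistic estimate is unconstrained, so it may lie where the sigmoid is much flatter than at the true parameter. (ii) Regret is measured against the optimal policy, whereas the data only reduce uncertainty about the policies that are played. (iii) Regret involves the expected features of policies, whereas the covariance matrix contains the realized features of segments.

Table~\ref{tab:compare} shows how the two proofs treat these points. Our contributions are the following.
\begin{enumerate}
\item We resolve (ii) by an elementary inequality for perturbed linear optimization (Lemma~\ref{lem:mean}). It bounds the whole expected regret of an episode at once. There is no split into an optimism term and an estimation term, no anti-concentration bound, and no independent copy of the noise.
\item We prove Theorem~1 of \citet{liu2026} at full strength and with explicit constants (Theorem~\ref{thm:equal}). For (i) and (iii) we use known techniques, proved here in full. The proof needs no self-normalized vector inequality, no Gaussian tail bound, and no union bound over episodes.
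\item From the same lemmas we obtain their Theorem~7 on variable segments (Theorem~\ref{thm:variable}).
\end{enumerate}
Their lower bounds and their results on sum feedback and unknown transitions are separate theorems, which we do not reprove.

\begin{table}[h]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:equal}.}\label{tab:compare}
\begin{tabular}{@{}p{0.18\textwidth}p{0.44\textwidth}p{0.31\textwidth}@{}}
\toprule
Step & \citet{liu2026} & This paper\\
\midrule
Estimation & Self-normalized Bernstein inequality, averaged Hessians, an implicit bound on the noise (seven lemmas) & One likelihood ratio and Taylor's formula (Lemma~\ref{lem:conf})\\
\addlinespace
Exploration & Probability of optimism, independent copy of the noise, chi-square truncation (three lemmas and the main proof) & Comparison with the average policy (Lemma~\ref{lem:mean})\\
\addlinespace
Summation & Elliptical potential, Azuma--Hoeffding with union bounds (two lemmas) & Elliptical potential, Chernoff bound (Lemmas~\ref{lem:potential}, \ref{lem:chernoff})\\
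\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\subsection{RL with Sparse Feedback}

\citet{efroni2021} analyzed Thompson sampling when only the total reward of each trajectory is seen. \citet{chatterji2021} studied one binary label per episode, under a different objective. \citet{du2025} gave regret bounds for segment feedback in tabular problems, and \citet{liu2026} extended them to linear features and variable segments. For binary feedback, the latter proof combines the sampling argument of \citet{efroni2021} with the logistic confidence bounds of \citet{faury2020} and \citet{russac2021}. The model, algorithms and regret rates below are those of \citet{liu2026}.

\subsection{Thompson Sampling with Linear Features}

\citet{agrawal2013} and \citet{abeille2017} based the frequentist analysis of linear Thompson sampling on a constant probability of optimism. \citet{abeille2025} avoided optimism for smooth and strongly convex action sets, and \citet{kitamura2026} simplified the analysis by changing the selection rule. \citet{perneczky2026} combined optimism with the Cantelli and Gaussian Poincar\'e inequalities. They then summed conditional second moments of the confidence widths, as we do in our last step.

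The closest work to Lemma~\ref{lem:mean} is \citet{gopalan2026}. There, the gain from optimizing the sampled model pays for the estimation error, without any probability of optimism. The resulting per-round bound contains the same covariance term as ours. It also contains two terms in an auxiliary convex function, which are cancelled across the stages of a new algorithm. Lemma~\ref{lem:mean} rests on the same principle, but measures the gain from the average action. Only a one-dimensional Gaussian integral then remains, and the bound applies directly to \segbits{}.

\subsection{Confidence Sets for Logistic Regression}

Mixtures of likelihood ratios go back to \citet{ville1939} and \citet{robbins1970}. They were developed for generalized linear models by \citet{lee2024}, \citet{clerico2025} and \citet{kirschner2025}. Bounding a Gaussian mixture through the curvature of the loss appears in \citet{kakade2004}. The self-concordance of the logistic loss is due to \citet{bach2010}, and \citet{lee2024} and \citet{akhavan2025} use it to obtain confidence ellipsoids. Lemma~\ref{lem:conf} applies these ideas to the radius prescribed by \segbits{}, and we claim no novelty for its method.

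\section{Problem Formulation}

\subsection{Episodic MDPs with Linear Rewards}

We consider a Markov decision process (MDP) with a measurable state space, a finite action space and horizon $H$. The initial distribution and the transition kernels are known. The reward function $r$ is unknown.

\begin{assumption}\label{ass:linear}
There are a known feature map $\psi$ with values in $\R^d$ and an unknown $\theta^*\in\R^d$ such that, for all $(s,a)$,
\[
r(s,a)=\ip{\psi(s,a)}{\theta^*}\in[-\rmax,\rmax],\qquad
\|\psi(s,a)\|_2\le1,\qquad \|\theta^*\|_2\le\rmax\sqrt d .
\]
\end{assumption}

This is the reward part of the linear MDP assumption in \citet{liu2026}. Linearity of the transitions is not needed. For a trajectory or segment $\tau$, let $\phi^\tau$ be the sum of $\psi$ along $\tau$. For a policy $\pi$, let $\phi^\pi$ be the mean of $\phi^\tau$ over full trajectories generated by $\pi$. The expected return of $\pi$ is then $\ip{\phi^\pi}{\theta^*}$. We write $\|x\|_G=\sqrt{x^\top Gx}$.

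\subsection{Binary Segment Feedback}

In episode $k$, the agent plays a policy $\pi^k$ and observes a trajectory $\tau^k$. The trajectory is divided into $m_k$ consecutive segments, with lengths $\ell_i^k$ and features $x_i^k$. Thus
\[
\phi^{\tau^k}=\sum_{i=1}^{m_k}x_i^k,\qquad \|x_i^k\|_2\le\ell_i^k,\qquad |\ip{x_i^k}{\theta^*}|\le\ell_i^k\rmax .
\]
Let $\sig(z)=1/(1+e^{-z})$. Given the past, the trajectory and its partition, the agent receives independent outcomes $y_i^k\sim\operatorname{Bernoulli}(\sig(\ip{x_i^k}{\theta^*}))$. Since $\sig'$ is even and decreases on $[0,\infty)$,
\begin{equation}\label{eq:alpha}
\frac1{\alpha_i^k}\le\sig'(\ip{x_i^k}{\theta^*})\le\frac14,
\qquad\text{where}\quad \alpha_i^k:=\frac{1}{\sig'(\ell_i^k\rmax)} .
\end{equation}

\textbf{Equal-length segments.} Here $m_k=m$ and $\ell_i^k=H/m$. Every $\alpha_i^k$ equals
\[
\alpha:=e^{H\rmax/m}+e^{-H\rmax/m}+2 .
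\]

\textbf{Variable segments.} Here the agent picks the partition after seeing $\tau^k$ and before seeing the outcomes of episode $k$.

\subsection{Learning Objective}

Let $\pi^*$ be an optimal policy. The regret after $K$ episodes is
\[
\cR(K):=\sum_{k=1}^K\Delta_k,\qquad
\Delta_k:=\ip{\phi^{\pi^*}-\phi^{\pi^k}}{\theta^*}\in[0,2H\rmax].
\]

\section{Equal-length Segment Feedback with Known Transitions}\label{sec:equal}

In this section, we recall algorithm \segbits{} and state its guarantee. We write its parameters for general segment lengths, so that Section~\ref{sec:variable} can reuse them.

\subsection{Algorithm \segbits{}}

Fix $\lambda>0$ and $\delta\in(0,1)$, and put $\delta'=\delta/3$. Below, $\sum_{j\le k,i}$ runs over all segments of the first $k$ episodes. The negative log-likelihood, the regularized loss and the covariance matrix are
\begin{gather*}
N_k(\theta):=\sum_{j\le k,i}\Big(\log\big(1+e^{\ip{x_i^j}{\theta}}\big)-y_i^j\ip{x_i^j}{\theta}\Big),\\
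\cL_k(\theta):=N_k(\theta)+\frac\lambda2\|\theta\|_2^2,
\qquad
G_k:=\lambda I+\sum_{j\le k,i}\frac{x_i^j(x_i^j)^\top}{\alpha_i^j}.
\end{gather*}
Let $L(k)$ be the largest segment length in the first $k$ episodes. The sampling radius $\nu(k)$ is given by
\begin{gather}
D(k):=d\log\Big(1+\frac{1}{4d\lambda}\sum_{j\le k,i}(\ell_i^j)^2\Big),\notag\\
\omega(k):=\rmax\sqrt{\lambda d}+\frac{\sqrt\lambda}{2}+\frac{D(k)+d\log(4/\delta')}{\sqrt\lambda},
\qquad b(k):=\frac{L(k)\,\omega(k)}{\sqrt\lambda},\label{eq:omega}\\
\nu(k):=\frac{\sqrt\lambda}{L(k)}\Big(1+L(k)\rmax\sqrt d+b(k)\sqrt{1+L(k)\rmax\sqrt d}+b(k)^2\Big)^{3/2}.\label{eq:nu}
\end{gather}
For equal-length segments, $L(k)=H/m$ (also at $k=0$) and $D(k)=d\log(1+\frac{kH^2}{4d\lambda m})$. Then $\omega$ and $\nu$ are exactly the parameters of \citet{liu2026}, and their matrix $\Sigma_k$ is $\alpha G_k$. Hence Algorithm~\ref{alg} is their algorithm. Ties in the planning step are broken by any fixed measurable rule.

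\begin{algorithm}[h]
\caption{\segbits{} \citep{liu2026}}\label{alg}
\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\State $\hat\theta_{k-1}\gets\arg\min_{\theta\in\R^d}\cL_{k-1}(\theta)$.
\State Draw a fresh $g_k\sim\cN(0,I_d)$ and set $\xi_k\gets\nu(k-1)\,G_{k-1}^{-1/2}g_k$.
\State $\pi^k\gets\arg\max_\pi\ip{\phi^\pi}{\hat\theta_{k-1}+\xi_k}$.
\State Run $\pi^k$ and record the pairs $(x_i^k,y_i^k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Upper Bound}

\begin{theorem}\label{thm:equal}
Suppose that Assumption~\ref{ass:linear} holds and the segments have equal length. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies, simultaneously for all $K\ge1$,
\begin{equation}\label{eq:main}
\cR(K)\le4\nu(K)\sqrt{2dK\Big(m\alpha+\frac{H^2}{\lambda}\Big)\Big(D(K)+\log\frac1{\delta'}\Big)}+2H\rmax\log\frac1{\delta'} .
\end{equation}
In particular, with $\widetilde O$ hiding logarithmic factors,
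\begin{equation}\label{eq:rate}
\cR(K)=\widetilde O\Bigg(\exp\Big(\frac{H\rmax}{2m}\Big)\nu(K)\sqrt d\,\Bigg(\sqrt{Kmd\max\Big\{\frac{H^2}{m\alpha\lambda},1\Big\}}+H\sqrt{\frac{K}{\alpha\lambda}}\Bigg)\Bigg).
\end{equation}
\end{theorem}

Eq.~\eqref{eq:rate} is Theorem~1 of \citet{liu2026}. The exponential factor comes from $\sqrt\alpha$ in Eq.~\eqref{eq:main}, so the bound improves quickly as the segments become shorter. The proof uses only that $\nu$ is nondecreasing and at least $2\omega(1+b)$. Therefore Eq.~\eqref{eq:main} also holds with this smaller radius in place of $\nu$, in both the algorithm and the bound. The smaller radius is quadratic in $\omega$, whereas $\nu$ is cubic.

We outline the argument here and give the complete proof in Appendix~\ref{app:equal}.

\begin{proof}[Proof sketch]
A likelihood ratio martingale shows that $\|\hat\theta_k-\theta^*\|_{G_k}\le\nu(k)/2$ for all $k$. Now condition on the past, and let $\bar\phi$ be the mean of $\phi^{\pi^k}$. The expected regret of the episode is $\ip{v}{\theta^*}$, where $v=\phi^{\pi^*}-\bar\phi$ is a \emph{fixed} vector. Under the sampled parameter, $\phi^{\pi^k}$ is at least as good as both $\bar\phi$ and $\phi^{\pi^*}$. Hence
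\[
\ip{\phi^{\pi^k}-\bar\phi}{\hat\theta_{k-1}+\xi_k}\ \ge\ \ip{v}{\hat\theta_{k-1}+\xi_k}\,\mathbf 1\{\ip{v}{\xi_k}>0\}.
\]
The right side has mean at least $\frac12\ip{v}{\theta^*}$, because the positive half of the noise along $v$ outweighs the estimation error along $v$. The left side has mean $\E\ip{\phi^{\tau^k}}{\xi_k}$. This involves only the trajectory that is played, so the elliptical potential controls its sum over episodes.
\end{proof}

\section{Variable Segment Feedback with Known Transitions}\label{sec:variable}

When the agent chooses the partitions, Algorithm~\ref{alg} becomes algorithm \uneq{} of \citet{liu2026}, and $G_k$ and $\nu(k)$ are their $\Sigma_k^U$ and $\nu_U(k)$. They define $L(k)$ only for $k\ge1$, and we set $L(0)=1$. The next statement is their Theorem~7.

\begin{theorem}\label{thm:variable}
Suppose that Assumption~\ref{ass:linear} holds, and fix any rule for choosing the partitions. With probability at least $1-\delta$, simultaneously for all $K\ge1$,
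\[
\cR(K)=\widetilde O\Bigg(H\nu(K)\sqrt{\frac{dK}{\lambda}}+\nu(K)\,d\,\sqrt{\sum_{k=1}^K\max\Big\{\frac{\sum_{i=1}^{m_k}(\ell_i^k)^2}{4\lambda},1\Big\}\sum_{i=1}^{m_k}\frac1{\sig'(\ell_i^k\rmax)}}\Bigg).
\]
\end{theorem}

Only the final summation differs from the equal-length case. It is carried out in Appendix~\ref{app:variable}.

\section{Conclusion and Future Work}

We have reproved the regret guarantees for binary segment feedback with known transitions. The main simplification is to compare the sampled policy with its average, which reduces exploration to one direction in each episode. This comparison uses exact maximization of a linear function over the true policy features. It would be interesting to find an analogue for unknown transitions, where planning is done by optimistic value iteration.

\appendix

\section{Proofs for Equal-length Segment Feedback}\label{app:equal}

The three lemmas below hold for arbitrary partitions. Let $F_k$ be generated by everything that happens in the first $k$ episodes, and write $\E_k=\E[\,\cdot\mid F_{k-1}]$. Put
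\[
\bar G_k:=\lambda I+\frac14\sum_{j\le k,i}x_i^j(x_i^j)^\top .
\]
Since $\sig'\le1/4$, we have $G_k\preceq\bar G_k$ and $\nabla^2\cL_k\preceq\bar G_k$ everywhere. The AM--GM inequality for the eigenvalues gives
\begin{equation}\label{eq:det}
\log\det(G_k/\lambda)\le\log\det(\bar G_k/\lambda)\le d\log\frac{\operatorname{tr}\bar G_k}{d\lambda}\le D(k).
\end{equation}

\subsection{Estimation Error}

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta'$, we have $\|\hat\theta_k-\theta^*\|_{G_k}\le\nu(k)/2$ for all $k\ge0$.
\end{lemma}

\begin{proof}
For fixed $\theta$, the likelihood ratio $e^{N_k(\theta^*)-N_k(\theta)}$ is a nonnegative martingale starting at $1$. So is its average $M_k$ over $\theta\sim\cN(0,I/\lambda)$. Taylor's formula at the minimizer gives $\cL_k(\theta)\le\cL_k(\hat\theta_k)+\frac12\|\theta-\hat\theta_k\|_{\bar G_k}^2$, and hence
\[
M_k=\Big(\frac{\lambda}{2\pi}\Big)^{d/2}\int_{\R^d}e^{N_k(\theta^*)-\cL_k(\theta)}\,d\theta
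\ \ge\ e^{N_k(\theta^*)-\cL_k(\hat\theta_k)}\det(\bar G_k/\lambda)^{-1/2}.
\]
By Ville's inequality (Lemma~\ref{lem:ville}), with probability at least $1-\delta'$ we have $M_k\le1/\delta'$ for all $k$. Work on this event, fix $k$, and abbreviate $\omega=\omega(k)$ and $b=b(k)$. Taking logarithms and using Eq.~\eqref{eq:det},
\begin{equation}\label{eq:gap}
2\big(\cL_k(\theta^*)-\cL_k(\hat\theta_k)\big)\le\lambda\rmax^2d+D(k)+2\log\frac1{\delta'}\le\omega^2 .
\end{equation}
The last step follows from Eq.~\eqref{eq:omega} and $(\sqrt\lambda/2+T/\sqrt\lambda)^2\ge2T$, with $T=D(k)+d\log(4/\delta')$.

Let $u=\hat\theta_k-\theta^*$ and $f(t)=\cL_k(\theta^*+tu)$. Since $f'(1)=0$, integration by parts and Eq.~\eqref{eq:gap} give
\begin{equation}\label{eq:taylor}
\int_0^1tf''(t)\,dt=f(0)-f(1)\le\frac{\omega^2}{2},
\qquad
f''(t)=\lambda\|u\|_2^2+\sum_{j\le k,i}\sig'\big(\ip{x_i^j}{\theta^*+tu}\big)\ip{x_i^j}{u}^2 .
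\end{equation}
We use this twice. First, $f''\ge\lambda\|u\|_2^2$ yields $\|u\|_2\le\omega/\sqrt\lambda$, so $|\ip{x_i^j}{u}|\le b$ for every segment. Second, $|(\log\sig')'|=|1-2\sig|\le1$, so Eq.~\eqref{eq:alpha} gives $\sig'(\ip{x_i^j}{\theta^*+tu})\ge e^{-bt}/\alpha_i^j$. Thus $f''(t)\ge e^{-bt}\|u\|_{G_k}^2$. From $e^b\ge1+b+b^2/2$ we get
\[
\int_0^1te^{-bt}\,dt=\frac{1-(1+b)e^{-b}}{b^2}\ge\frac1{2+2b+b^2}\ge\frac1{2(1+b)^2},
\]
and Eq.~\eqref{eq:taylor} now yields $\|u\|_{G_k}\le\omega(1+b)$. Finally, $1+b+b^2\ge3b$ and $\sqrt{1+b+b^2}\ge\frac23(1+b)$, so Eq.~\eqref{eq:nu} gives
\[
\nu(k)\ge\frac{\omega}{b}\,(1+b+b^2)^{3/2}\ge2\omega(1+b).\qedhere
\]
\end{proof}

\subsection{Regret of One Episode}

\begin{lemma}[Comparison with the Average]\label{lem:mean}
Let $\Phi\subset\R^d$ be bounded, let $G\succ0$ and $\nu>0$, and let $\hat\theta$ be a fixed vector with $\|\hat\theta-\theta^*\|_G\le\nu/2$. Let $\xi\sim\cN(0,\nu^2G^{-1})$, and let the random vector $\phi\in\Phi$ maximize $\ip{\cdot}{\hat\theta+\xi}$ over $\Phi$. Then, for every $\phi^*\in\Phi$,
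\[
\E\ip{\phi^*-\phi}{\theta^*}\le2\,\E\ip{\phi}{\xi}.
\]
\end{lemma}

\begin{proof}
Let $\bar\phi=\E\phi$ and $v=\phi^*-\bar\phi$. The vector $\phi$ also maximizes $\ip{\cdot}{\hat\theta+\xi}$ over the closed convex hull of $\Phi$, which contains $\bar\phi$ and $\phi^*$. Hence
\[
\ip{\phi-\bar\phi}{\hat\theta+\xi}\ \ge\ \max\{0,\ip{v}{\hat\theta+\xi}\}\ \ge\ \ip{v}{\hat\theta+\xi}\,\mathbf 1\{\ip{v}{\xi}>0\}.
\]
Take expectations. On the left, $\phi-\bar\phi$ and $\xi$ have mean zero. On the right, $\ip{v}{\xi}$ is a centered Gaussian with standard deviation $\nu\|v\|_{G^{-1}}$. We obtain
\[
\E\ip{\phi}{\xi}\ \ge\ \frac12\ip{v}{\hat\theta}+\frac{\nu\|v\|_{G^{-1}}}{\sqrt{2\pi}}\ \ge\ \frac12\ip{v}{\theta^*},
\]
because $\frac12\ip{v}{\theta^*-\hat\theta}\le\frac14\nu\|v\|_{G^{-1}}$ and $\sqrt{2\pi}<4$. (If $v=0$, the last two expressions vanish and the display remains true.) Since $\ip{v}{\theta^*}=\E\ip{\phi^*-\phi}{\theta^*}$, this is the claim.
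\end{proof}

Define the width of the $k$-th trajectory by
\[
w_k:=\|\phi^{\tau^k}\|_{G_{k-1}^{-1}}\in[0,H/\sqrt\lambda].
\]
The condition $\|\hat\theta_{k-1}-\theta^*\|_{G_{k-1}}\le\nu(k-1)/2$ is $F_{k-1}$-measurable. Whenever it holds, we may apply Lemma~\ref{lem:mean} conditionally on $F_{k-1}$, with $\Phi$ the set of all policy features $\phi^\pi$. Since $\E[\phi^{\tau^k}\mid F_{k-1},g_k]=\phi^{\pi^k}$, this gives
\begin{equation}\label{eq:step}
\E_k\Delta_k\le2\,\E_k\ip{\phi^{\tau^k}}{\xi_k}\le2\nu(k-1)\,\E_k\big[\|g_k\|_2\,w_k\big].
\end{equation}

\subsection{Proof for the Regret Upper Bound}

We need the usual elliptical potential argument \citep{abbasi2011}, applied to one episode at a time as in \citet{liu2026}.

\begin{lemma}\label{lem:potential}
Let $c_k:=\big(\sum_i\alpha_i^k\big)\big(1+\sum_i(\ell_i^k)^2/(\lambda\alpha_i^k)\big)$. Then $\sum_{k=1}^Kw_k^2/c_k\le D(K)$ for all $K\ge1$.
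\end{lemma}

\begin{proof}
Let $q_k=\sum_i\|x_i^k\|_{G_{k-1}^{-1}}^2/\alpha_i^k$, so that $q_k\le\sum_i(\ell_i^k)^2/(\lambda\alpha_i^k)$. Then
\[
w_k^2\le\Big(\sum_i\alpha_i^k\Big)q_k\le c_k\log(1+q_k)\le c_k\log\frac{\det G_k}{\det G_{k-1}} .
\]
The first step uses the triangle and Cauchy--Schwarz inequalities. The second uses $q\le(1+q)\log(1+q)$. The third uses $\det(I+P)\ge1+\operatorname{tr}P$ for $P=G_{k-1}^{-1/2}(G_k-G_{k-1})G_{k-1}^{-1/2}\succeq0$, whose trace is $q_k$. Divide by $c_k$, sum over $k$, and apply Eq.~\eqref{eq:det}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
For equal-length segments, $\nu$ is nondecreasing and every $c_k$ equals $c:=m\alpha+H^2/\lambda$. Note that $w_k^2\le c$. Apply Lemma~\ref{lem:chernoff}(a) to $\Delta_k$, and apply Lemma~\ref{lem:chernoff}(b) and Lemma~\ref{lem:potential} to $w_k^2$. With probability at least $1-2\delta'$, for all $K$,
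\[
\cR(K)\le2\sum_{k=1}^K\E_k\Delta_k+2H\rmax\log\frac1{\delta'},
\qquad
\sum_{k=1}^K\E_kw_k^2\le2c\Big(D(K)+\log\frac1{\delta'}\Big).
\]
By Lemma~\ref{lem:conf}, outside a further event of probability $\delta'$, Eq.~\eqref{eq:step} holds for all $k$. Since $\E_k\|g_k\|_2^2=d$, two applications of Cauchy--Schwarz give
\[
\sum_{k=1}^K\E_k\Delta_k\le2\nu(K)\sum_{k=1}^K\sqrt{d\,\E_kw_k^2}\le2\nu(K)\sqrt{dK\sum_{k=1}^K\E_kw_k^2}.
\]
The two displays together prove Eq.~\eqref{eq:main}.

To obtain Eq.~\eqref{eq:rate}, use $c\le2m\alpha\max\{\frac{H^2}{m\alpha\lambda},1\}$, $\sqrt\alpha\le2\exp(\frac{H\rmax}{2m})$ and $D(K)=\widetilde O(d)$. The last term of Eq.~\eqref{eq:main} is absorbed, because $\nu(K)\ge\omega(K)\ge\rmax\sqrt\lambda$ implies $H\rmax\le\nu(K)\sqrt c$.
\end{proof}

\section{Proof for Variable Segment Feedback}\label{app:variable}

\begin{proof}[Proof of Theorem~\ref{thm:variable}]
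Two things change: $L(k)$ may grow, and $c_k$ depends on $k$.

We first compare the radii at different times. Omitting the argument $k$, Eq.~\eqref{eq:omega} and $L\ge1$ give $b\ge L\rmax\sqrt d+\frac12$. Hence $1+L\rmax\sqrt d\le2b\le4b^2$. The bracket in Eq.~\eqref{eq:nu} therefore lies in $[b^2,7b^2]$, so $\omega b^2\le\nu\le19\,\omega b^2$. Since $\omega b^2$ is nondecreasing, $\nu(k-1)\le19\,\nu(K)$ for all $k\le K$.

To keep the individual $c_k$, we sum first moments of $w_k$. For this we truncate $g_k$, as in \citet{efroni2021} and \citet{liu2026}. Let $z_K=\sqrt{2d+4\log K}$. Markov's inequality and $\E e^{\|g_k\|_2^2/4}=2^{d/2}$ give $\Pr(\|g_k\|_2>z_K)\le1/K$. By Cauchy--Schwarz on that event, almost surely for all $k$ and $K$,
\[
\E_k\big[\|g_k\|_2\,w_k\big]\le z_K\,\E_kw_k+\frac{H}{\sqrt\lambda}\sqrt{\frac dK}.
\]
Also, Lemma~\ref{lem:potential} and Cauchy--Schwarz give $\sum_{k\le K}w_k\le\sqrt{D(K)\sum_{k\le K}c_k}$.

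Now use Lemma~\ref{lem:conf}, Lemma~\ref{lem:chernoff}(a) for $\Delta_k$, and Lemma~\ref{lem:chernoff}(b) for $w_k$. Together with Eq.~\eqref{eq:step}, they show that with probability at least $1-3\delta'$, for all $K$,
\[
\cR(K)\le76\,\nu(K)\Bigg(2z_K\sqrt{D(K)\sum_{k=1}^Kc_k}+\frac{2z_KH}{\sqrt\lambda}\log\frac1{\delta'}+H\sqrt{\frac{dK}{\lambda}}\Bigg)+2H\rmax\log\frac1{\delta'} .
\]
Since $\alpha_i^k\ge4$, we have $c_k\le2\max\{\sum_i(\ell_i^k)^2/(4\lambda),1\}\sum_i\alpha_i^k$. The theorem follows from $z_K=\widetilde O(\sqrt d)$, $D(K)\le d\log(1+\frac{KH^2}{4d\lambda})$ and $\rmax\le\nu(K)/\sqrt\lambda$.
\end{proof}

\section{Technical Tools}

\begin{lemma}[\citealp{ville1939}]\label{lem:ville}
If $(M_k)_{k\ge0}$ is a nonnegative supermartingale with $M_0=1$ and $\delta'\in(0,1)$, then $\Pr(\exists k:M_k\ge1/\delta')\le\delta'$.
\end{lemma}

The following standard consequence is a time-uniform multiplicative Chernoff bound.

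\begin{lemma}\label{lem:chernoff}
Let $X_k\in[0,B]$ be $F_k$-measurable, where $B>0$ is a constant. Each of the following holds with probability at least $1-\delta'$, simultaneously for all $K$:
\[
\textup{(a)}\ \ \sum_{k=1}^KX_k\le2\sum_{k=1}^K\E_kX_k+B\log\frac1{\delta'},
\qquad
\textup{(b)}\ \ \sum_{k=1}^K\E_kX_k\le2\sum_{k=1}^KX_k+2B\log\frac1{\delta'} .
\]
\end{lemma}

\begin{proof}
Rescale so that $B=1$. By convexity, $\E_ke^{\eta X_k}\le1+(e^\eta-1)\E_kX_k\le\exp((e^\eta-1)\E_kX_k)$ for every real $\eta$. Thus $\exp\big(\sum_{k\le K}(\eta X_k-(e^\eta-1)\E_kX_k)\big)$ is a supermartingale starting at $1$. Apply Lemma~\ref{lem:ville} with $\eta=1$ for (a) and $\eta=-1$ for (b), and use $e-1\le2$ and $1-e^{-1}\ge\frac12$.
\end{proof}

\end{document}
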